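# Shared Temperature, Noisy Similarity: Width Lower Bounds for Score Denoising in Linear Multimodal Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

For two Gaussian modalities, linear encoders trained by population InfoNCE with expected-norm normalization remove nuisance from their score at every output width $d$, provided the learned temperature stays bounded. We show that this guarantee fails for four or more modalities with unequal noise and one shared temperature. Suppose $m$ modalities are trained on all pairs with equal weights, and have a scalar shared signal, generic noise levels, and at least two nuisance coordinates each. Then gradient flow from almost every initialization retains a fixed positive fraction of nuisance in the scores exactly when $2\le d\le m-2$. For every shared dimension $r$, we construct weighted comparison graphs on which near-optimal loss forces nuisance into the scores exactly when $r<d<r+q$. Here $q$ is the orthogonality dimension of the graph of noisier modalities. In a six-modality example, the ranking accuracy of near-minimizers on one lightly weighted pair is near one at width $r$, at most slightly above chance at width $r+1$, and near one again at width $r+2$.

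## 1 Introduction

Contrastive models often place several modalities in one embedding space by adding pairwise losses (Tian et al., 2020; Girdhar et al., 2023). Each modality contains variation that the others do not share, and retrieval is more reliable when the scores ignore it. Anonymous (2026), cited below as [SES], proves that training achieves this in a linear–Gaussian model with two modalities. Every bounded-temperature trajectory removes all nuisance interactions from the score, whatever the output width. Width matters for the encoders: both can keep nuisance at an optimal score if and only if $d\ge r+2$.

We ask how far these conclusions extend. We keep the encoders, normalization, loss, and flow of [SES], and allow more modalities, each with its own noise level. Score denoising then depends on width, and the dependence is not monotone. Nuisance-free scores cost nothing at small and at large widths. At intermediate widths, the objective can reward the encoders for putting independent noise into their scores.

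We prove the following within this model.

- **Failure along the flow.** For a scalar shared signal, generic noise levels, at least two nuisance coordinates per modality, and equally weighted pairs, denoising fails from almost every initialization exactly when $2\le d\le m-2$. No condition on the temperature trajectory is needed.
- **Failure at the optimum.** For every $r$, we give widths at which nuisance-free scores achieve the infimum of the loss. We construct weighted graphs on which every near-minimizer has nuisance interactions at all remaining widths. One added dimension can reduce a lightly weighted pair's ranking accuracy from near one to about one half or less.
- **Exact capacity.** On any comparison graph $G$, optimal scores can coexist with nuisance in every encoder exactly when $d-r$ is at least the orthogonality dimension of $G$. The threshold $r+2$ extends to bipartite graphs and no others.

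## 2 Related Work

The closest work is [SES], which uses the expected-norm normalization of Gui et al. (2025). We use its closed-form loss and regularity lemmas. We also adapt two of its ideas: the time change at infinite temperature (its Proposition C.8) and the repulsion from rank-one encoders (its Lemma C.17). There they help prove that training succeeds. Here they exclude denoised limits. Nakada et al. (2023) study linear feature recovery for two modalities, and Almudévar et al. (2025) study nuisance retained by the encoders. Our lower bounds concern nuisance in the scores.

For more modalities, Stuart & Wolf (2026) show that sum-of-pairs models can approximate all pairwise conditionals, though not all joint laws. Bangachev et al. (2025) synchronize several modalities under the sigmoid loss by appending modality-dependent coordinates, a device similar to our upper-bound construction. The preprint *Coordinated Concept Erasure* (2027) shows that separately optimal score matrices can be incompatible on a triangle. Arvanitakis et al. (2026) prove accuracy collapse for triplet embeddings whose dimension is too small. In our setting the optimal scores are compatible at width $r$ before normalization, and the harm appears when width increases.

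Orthogonal representations of graphs go back to Lovász (1979). Lemma C.3 concerns the minimum-residual objective of factor analysis (Harman & Jones, 1966).

## 3 Problem Setup

### 3.1 Noisy modalities on a comparison graph

Modality $i\in\{1,\dots,m\}$ observes

$$X_i=A_i\begin{bmatrix}z\\ \xi_i\end{bmatrix}+\varepsilon_i\in\mathbb R^{p_i},\qquad p_i>r\ge1 .$$

The matrix $A_i=[A_{i,s}\ A_{i,\perp}]$ is orthogonal. The variables $z\sim\mathcal N(0,I_r)$, $\xi_i\sim\mathcal N(0,\nu_i^2I)$, and $\varepsilon_i\sim\mathcal N(0,\sigma_i^2I)$ are independent, and $b_i=\sigma_i^2+\nu_i^2>0$. We call $\gamma_i=(1+\sigma_i^2)^{-1/2}$ the *reliability* of modality $i$.

A graph $G$ without isolated vertices lists the trained pairs, with weights $w_{ij}>0$. The *orthogonality dimension* $\operatorname{od}(H)$ of a graph $H$ is the least $q$ for which its vertices can be assigned nonzero vectors in $\mathbb R^q$, orthogonal along edges. It is zero if $H$ has no vertices.

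### 3.2 Scores and signal–nuisance blocks

A *state* consists of nonzero encoders $W_i\in\mathbb R^{d\times p_i}$ and one temperature $\tau>0$. With $N_i=\mathbb E\|W_iX_i\|$, define

$$S_{ij}(X_i,X_j)=\frac{\langle W_iX_i,W_jX_j\rangle}{\tau N_iN_j},\qquad \mathcal L=\sum_{ij\in E(G)}w_{ij}\mathcal L_{ij},$$

$$\mathcal L_{ij}=-2\,\mathbb E S_{ij}(X_i,X_j)+\mathbb E_{X_i}\log\mathbb E_{X_j'}e^{S_{ij}(X_i,X_j')}+\mathbb E_{X_j}\log\mathbb E_{X_i'}e^{S_{ij}(X_i',X_j)} .$$

Primes denote independent marginal draws. Matrix norms are Frobenius norms unless marked otherwise.

Put $D_i=\operatorname{diag}(\gamma_i^{-2}I_r,b_iI)$. The whitened input $x_i=D_i^{-1/2}A_i^\top X_i$ is standard Gaussian, and $S_{ij}=x_i^\top F_i^\top F_jx_j$, where

$$F_i=\frac{W_iA_iD_i^{1/2}}{\sqrt\tau\,N_i}=[\,U_i\ \ Y_i\,],\qquad U_i\in\mathbb R^{d\times r}.$$

Thus $U_i$ is the signal block and $Y_i$ is the nuisance block. Let $J=\operatorname{diag}(I_r,0)$, with its shape determined by context. Up to an additive constant, $\mathcal L$ equals the *excess loss* (Appendix A)

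$$\mathcal E=\sum_{ij\in E(G)}w_{ij}\,\|F_i^\top F_j-\gamma_i\gamma_jJ\|^2. \tag{1}$$

Write $n(F)=\mathbb E\|Fx\|$ for standard Gaussian $x$. Normalization imposes

$$n(F_1)=\dots=n(F_m)=\tau^{-1/2}. \tag{2}$$

Conversely, every tuple with equal positive values of $n$ comes from a state.

A state is *clean* if $F_j^\top Y_i=0$ whenever $i$ and $j$ are adjacent. This is score-level denoising in the sense of [SES]. When some score is nonzero, the *nuisance fraction*

$$\mathcal C=1-\frac{\sum_{ij\in E(G)}\|U_i^\top U_j\|^2}{\sum_{ij\in E(G)}\|F_i^\top F_j\|^2}$$

is the share of unmatched score variance that involves nuisance. It does not depend on $\tau$, and it vanishes exactly at clean states.

### 3.3 Population gradient flow

Training follows

$$\dot W_i=-\nabla_{W_i}\mathcal L,\qquad \dot\tau=-\partial_\tau\mathcal L. \tag{3}$$

We write $W_{i,\perp}=W_iA_{i,\perp}$. For one edge and equal noise levels, this is the flow of [SES].

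## 4 Main Results

We first give the trajectory result for a scalar signal. We then treat near-minimizers for every $r$, and close with capacity, ranking, and the role of the shared temperature.

### 4.1 Nuisance interactions persist along the flow

**Definition 1 (Generic reliabilities).** The reliabilities are *generic* if they are distinct and $\sum_{j\ne i}\pm\gamma_j\neq0$ for every $i$ and every choice of signs.

This excludes a Lebesgue-null set of noise levels.

**Theorem 1 (Exact widths of almost-sure failure).** *Let $r=1$ and $p_i\ge3$. Let $G$ be the complete graph on $m\ge2$ vertices with unit weights, and let the reliabilities be generic.*

*(i) If $2\le d\le m-2$, there is $c>0$, depending only on the model and $d$, with the following property. Every trajectory of (3) with $\operatorname{rank}W_{i,\perp}(0)\ge2$ for all $i$ is global and satisfies*

$$\liminf_{t\to\infty}\mathcal C(t)\ge c .$$

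*(ii) If $d=1$ or $d\ge m-1$, the loss attains its minimum and every minimizer is clean. Moreover, $\mathcal C(t)\to0$ on a nonempty open set of initial states.*

The rank condition holds almost surely for Gaussian encoders rescaled to any prescribed norms, and $\tau(0)$ is arbitrary. The smallest instance has $m=4$ and $d=2$. The noise variances $\sigma_i^2=0.5,\,1,\,1.5,\,2$ are one generic choice.

**The mechanism: nuisance as padding.** The natural solution of (1) gives encoder $i$ a signal amplitude proportional to $\gamma_i$. Constraint (2) asks for equal expected norms, so noisier modalities must pad their outputs. Each encoder has a Lagrange multiplier for this constraint, and temperature stationarity makes only their sum vanish.

At a clean stationary state, an encoder with a positive multiplier has no nuisance. For $r=1$ it then has rank one, where a small independent perturbation of size $y$ raises the expected norm by order $y^2\log(1/y)$. Such a state repels the trajectories in (i). If all multipliers vanish, an algebraic argument shows that every score is exactly optimal, which requires $d\ge m-1$. Appendix C gives the proof.

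### 4.2 Widths at which clean scores are optimal

**Proposition 2 (Clean optima).** *Fix any $r$, weighted graph, and reliabilities. Let $H$ be the subgraph induced by the modalities with $\gamma_i<\max_j\gamma_j$.*

*(i) If $d\le r$, the infimum of $\mathcal L$ over clean states equals its infimum over all states.*

*(ii) If $d\ge r+\min\{\operatorname{od}(H),\,m-2\}$, some state has $\mathcal E=0$. Hence every minimizer is clean.*

*(iii) If $G$ is complete and the reliabilities are distinct, a state with $\mathcal E=0$ exists only if $d\ge r+m-2$.*

Parts (i) and (ii) cover all widths when $m\le3$ or the reliabilities are equal. Four modalities and unequal noise are therefore both necessary for score nuisance to lower the optimal loss. The proof is in Appendix B.

### 4.3 A matching lower bound for every shared dimension

The thresholds $r$ and $r+\operatorname{od}(H)$ are both sharp, for every $r$ and every graph $H$ with an edge.

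**Definition 2 (Reference extension).** Let $H$ have an edge, and put $q=\operatorname{od}(H)$. Add $q+2$ *reference* modalities, adjacent to each other and to all of $H$. They have a common reliability $\gamma_0$, and the vertices of $H$ have arbitrary reliabilities below $\gamma_0$. An edge has weight $\Lambda^2$, $\Lambda$, or $1$ when it contains two, one, or no references.

**Theorem 3 (Near-optimal loss forces nuisance interactions).** *Fix $r\ge1$ and a reference extension with $p_i\ge r+q-1$. There are $c,\delta,\Lambda_0>0$ such that, for $\Lambda\ge\Lambda_0$ and $r<d<r+q$, every state with $\mathcal L\le\inf\mathcal L+\delta$ satisfies*

$$\sum_{ij\in E(H)}\|Y_i^\top Y_j\|^2\ge c .$$

*At every other width, clean states come arbitrarily close to $\inf\mathcal L$.*

The infimum is taken at the given width. The bound applies to any optimizer that reaches this loss level. In particular, it holds along every trajectory of (3) starting in the open set $\{\mathcal L<\inf\mathcal L+\delta\}$. Unit weights also suffice if enough references are used (Remark D.3).

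The proof does not use the rank-one singularity. The expected norm is strictly concave in the output covariance. Padding that is independent of the signal therefore reaches the required norm with less variance, and so disturbs the other padded modalities less.

### 4.4 Capacity on a comparison graph

**Proposition 4 (Exact capacity).** *For any $r$, weighted graph $G$, and reliabilities, a state with $\mathcal E=0$ and $Y_i\ne0$ for all $i$ exists if and only if*

$$d\ge r+\operatorname{od}(G).$$

For one edge, this is the threshold in Propositions 5 and E.1 of [SES]. The value $r+2$ occurs exactly for bipartite graphs, and the complete graph requires $r+m$. The lower bound does not assume that the encoders share a signal subspace. Appendix B removes the signal dimensions one at a time using an indefinite inner product.

### 4.5 A consequence for ranking

For modalities $1$ and $2$, define the matched-versus-distractor accuracy

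$$\operatorname{Acc}=\Pr\{S_{12}(X_1,X_2)>S_{12}(X_1,X_2')\}.$$

**Corollary 5 (Accuracy is not monotone in width).** *For every $\epsilon>0$, there are a shared dimension $r$, six modalities on a weighted complete graph, and $\delta>0$ such that every state with $\mathcal L\le\inf\mathcal L+\delta$ satisfies*

$$\operatorname{Acc}\ge1-\epsilon\quad\text{if }d=r\text{ or }d\ge r+2,\qquad\quad \operatorname{Acc}\le\tfrac12+\epsilon\quad\text{if }d=r+1 .$$

The pair $12$ consists of the two noisy modalities and has the smallest weight. At width $r+1$, both pad along the single spare direction. This lowers their losses against the references, while the product of their nuisances dominates their mutual score.

### 4.6 The role of the shared temperature

**Proposition 6 (Separate temperatures).** *If each edge has its own learned temperature, every stationary state is clean, for any graph, reliabilities, and width.*

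This includes two modalities with unequal noise. Its proof, in Appendix A, is the stationarity argument of [SES] applied edge by edge.

## 5 Discussion

With two modalities, the temperature corrects the only scale error that normalization creates. With many modalities, one temperature cannot correct all of them, and the encoders compensate through spare output directions. When there are too few such directions, this compensation can enter the scores as nuisance.

**Limitations.** All results concern linear encoders, Gaussian data, and population InfoNCE with expected-norm normalization. We make no claim about sample-level cosine normalization and report no experiments. The almost-sure statement is proved only for $r=1$. For larger $r$ we treat near-minimizers on the graphs of Definition 2. The constants in Theorems 1 and 3 come from compactness and may be small.

## Appendix Contents

| Section | Contents |
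|---|---|
| A | Loss, expected norm, quoted results, and Proposition 6 |
| B | Geometry of optimal scores: Propositions 2 and 4 |
| C | Trajectories: Theorem 1 |
| D | Near-minimizers: Theorem 3 and Corollary 5 |

## A Loss, Expected Norm, and Regularity

### A.1 Closed-form loss

Let $M=F_i^\top F_j$. Since $\mathbb E x_ix_j^\top=\gamma_i\gamma_jJ$, the matched score has mean $\gamma_i\gamma_j\langle M,J\rangle$. Given $x_i$, an unmatched score is centered Gaussian with variance $\|M^\top x_i\|^2$. Each logarithmic term of $\mathcal L_{ij}$ therefore equals $\|M\|^2/2$. This gives

$$\mathcal L_{ij}=\|F_i^\top F_j\|^2-2\gamma_i\gamma_j\langle U_i,U_j\rangle ,$$

and completing the square gives (1).

### A.2 The expected norm

Let $g\sim\mathcal N(0,I_d)$, and let $\mu_r$ be the expected norm of a standard Gaussian vector in $\mathbb R^r$. The function $n$ is a norm. Since $\|Fx\|$ and $\|F^\top g\|$ have the same law,

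$$n(F)=\varphi(FF^\top),\qquad \varphi(K)=\mathbb E\sqrt{g^\top Kg}.$$

The function $\varphi$ is invariant under orthogonal conjugation. It is strictly concave on positive semidefinite matrices, because $g^\top(K-K')g\ne0$ almost surely when $K\ne K'$. For $F=[U\ Y]\ne0$, dominated convergence gives

$$\nabla n(F)=\mathbb E\frac{gg^\top F}{\|F^\top g\|},\qquad \langle\nabla n(F),[0\ Y]\rangle=\mathbb E\frac{\|Y^\top g\|^2}{\|F^\top g\|}>0\quad\text{if }Y\ne0. \tag{4}$$

### A.3 Quoted results

**Regularity** ([SES], Lemmas A.2, A.4, B.8 and Theorem A.6). On nonzero matrices, $n$ is $C^1$ and definable in the o-minimal structure $\mathbb R_{\mathrm{an,exp}}$. Its gradient has local modulus of continuity $O(t(1+|\log t|))$. Hence $\mathcal L$ is $C^1$ and definable. By Osgood's criterion, solutions of (3) are unique in both time directions. They continue while they remain in a compact set of states.

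**Convergence** (Kurdyka, 1998, Theorems 1 and 2). Consider a $C^1$ definable function on an open set. A gradient trajectory that stays in a compact subset has finite length and converges to a critical point. Near a minimizer with value $\mathcal L_*$, there is a continuous increasing function $\omega$, with $\omega(0)=0$ and $C^1$ away from zero, such that

$$\omega'(\mathcal L-\mathcal L_*)\,\|\nabla\mathcal L\|\ge1\qquad\text{wherever }\mathcal L>\mathcal L_*. \tag{5}$$

### A.4 Proof of Proposition 6

Write $S_{ij}=x_i^\top M_{ij}x_j$. Stationarity in the temperature of edge $ij$ gives $\langle M_{ij},M_{ij}-\gamma_i\gamma_jJ\rangle=0$.

Now replace $W_{i,\perp}$ by $(1+t)W_{i,\perp}$ and differentiate at $t=0$. The change in $N_i$ rescales each incident $M_{ij}$, so it contributes zero. The remaining derivative is $2\sum_jw_{ij}\|M_{ij}^{\perp}\|^2$, where $M_{ij}^\perp$ consists of the nuisance rows of $M_{ij}$. These rows therefore vanish for all adjacent $i,j$. ∎

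## B Geometry of Optimal Scores

### B.1 An indefinite inner product

Let $\mathbb R^{d,r}$ be $\mathbb R^d\oplus\mathbb R^r$ with the nondegenerate form

$$[(a,h),(a',h')]=\langle a,a'\rangle-\langle h,h'\rangle .$$

A subspace is *isotropic* if the form vanishes on it. Write $x_s$ for the first $r$ coordinates of $x$, and set

$$P_i=\{(F_ix/\gamma_i,\ x_s):x\in\mathbb R^{p_i}\}.$$

Then $\dim P_i=r+\operatorname{rank}Y_i$. Moreover, $F_i^\top F_j=\gamma_i\gamma_jJ$ holds exactly when $P_i$ and $P_j$ are orthogonal for this form.

**Lemma B.1 (Large cliques contain an isotropic subspace).** *Let $d\ge r$ and $k\ge d-r+3$. Among $k$ mutually orthogonal subspaces $P_1,\dots,P_k$ of $\mathbb R^{d,r}$, each of dimension at least $r$, one is isotropic.*

*Proof.* Otherwise choose $v_i\in P_i$ with $[v_i,v_i]\ne0$. The sum $P_2+\mathbb Rv_3+\dots+\mathbb Rv_k$ is direct, as one sees by pairing a linear relation with each $v_i$, $i\ge3$. It lies in $P_1^\perp$, which has dimension at most $d$. Thus $r+k-2\le d$, a contradiction. ∎

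### B.2 Proof of Proposition 2

*Part (i).* With the other encoders fixed, the loss depends on $F_i$ through $F_iF_i^\top$ and a term $-2\langle U_i,B\rangle$, for some $B\in\mathbb R^{d\times r}$. Let $Q=(F_iF_i^\top)^{1/2}$. Polar decomposition gives $U_i=QO$ with $\|O\|_{\mathrm{op}}\le1$. Hence $\langle U_i,B\rangle$ is at most the nuclear norm of $QB$.

Since $d\le r$, some $O'\in\mathbb R^{d\times r}$ with orthonormal rows attains this bound. Replacing $F_i$ by $[QO'\ 0]$ preserves $F_iF_i^\top$, and hence (2), without increasing the loss. Doing this for each $i$ in turn gives a clean state.

*Part (ii), first bound.* Let $d\ge r+\operatorname{od}(H)$. Choose nonzero $e_i\in\mathbb R^{d-r}$, orthogonal along the edges of $H$. Give every modality the signal block $U_i=\gamma_i\left[\begin{smallmatrix}I_r\\0\end{smallmatrix}\right]$. Give each $i\in H$ one nuisance column $(0,t_ie_i)$, and set all other nuisance columns to zero. By continuity, $t_i$ can be chosen so that $n(F_i)=\mu_r\max_j\gamma_j$. Then (2) holds and $\mathcal E=0$.

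*Part (ii), second bound.* Suppose $\gamma_1$ is largest. The function $\psi(t)=\varphi(\operatorname{diag}(I_{r-1},t))$ is continuous, strictly increasing, and unbounded on $[0,\infty)$. For $t\in[0,1]$, define $t_i\ge t$ by $\gamma_i\psi(t_i)=\gamma_1\psi(t)$.

Consider the $m\times m$ matrix with diagonal $(t_i)$ and all other entries one. It is positive semidefinite at $t=1$. It is not positive semidefinite at $t=0$, where $t_1=0$. Its least eigenvalue therefore vanishes at some $t\in(0,1]$. There it is the Gram matrix of vectors $v_i\in\mathbb R^{m-1}$. Take

$$U_i=\gamma_i\operatorname{diag}(I_{r-1},v_i)\in\mathbb R^{(r+m-2)\times r},\qquad Y_i=0 .$$

Then $U_i^\top U_j=\gamma_i\gamma_jI_r$ for $i\neq j$, and $n(F_i)=\gamma_1\psi(t)>0$ for all $i$. Zero rows extend the construction to larger widths.

*Part (iii).* A state with $\mathcal E=0$ has $d\ge r$. Suppose $d\le r+m-3$. By Lemma B.1, some $P_i$, say $P_1$, is isotropic. This means $F_1^\top F_1=\gamma_1^2J$, so after an orthogonal change of output coordinates $F_1=\gamma_1J$.

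For $j\ne1$, the first $r$ rows of $F_j$ must be $\gamma_j[I_r\ 0]$. Its remaining rows form a matrix $Z_j$, which is nonzero because $n(F_j)=\gamma_1\mu_r\ne\gamma_j\mu_r$. Optimality on the other edges gives $Z_j^\top Z_l=0$ for $j\ne l$. Hence $d-r\ge m-1$, a contradiction. ∎

### B.3 Proof of Proposition 4

For existence, use the first construction in Proposition 2(ii) on all of $G$, with common norm $2\mu_r$.

For necessity, each $P_i$ has dimension at least $r+1$. We show by induction on $r$ that any such subspaces of $\mathbb R^{d,r}$, orthogonal along the edges of $G$, force $d\ge r+\operatorname{od}(G)$. The case $r=0$ is the definition of $\operatorname{od}(G)$. The inductive step is the classical reduction by an isotropic line.

Let $r\ge1$. By dimension counting, each $P_i$ contains a vector $(e_i,0)\ne0$. Choose unit vectors $a\in\mathbb R^d$ and $h\in\mathbb R^r$ with $\langle a,e_i\rangle\ne0$ for all $i$. Then $v=(a,h)$ satisfies $[v,v]=0$ and is orthogonal to none of the $P_j$. Every $P_i$ is orthogonal to the subspace of a neighbor, so $v\notin P_i$.

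Consequently, $P_i\cap v^\perp$ has dimension at least $r$ and injects into $v^\perp/\mathbb Rv\cong\mathbb R^{d-1,r-1}$. The images remain orthogonal along edges. Induction gives $d-1\ge r-1+\operatorname{od}(G)$. ∎

## C Proof of the Trajectory Theorem

Assume the hypotheses of Theorem 1. In Sections C.1–C.3, also assume those of part (i). We place all limit points in one compact set, and then show that this set contains no clean point.

### C.1 Flow identities and global existence

Put $\eta=1/\tau$ and $f_i=\sqrt\tau F_i=[u_i\ y_i]$, so that $n(f_i)=1$ and $u_i\in\mathbb R^d$. Then

$$\mathcal L=\eta^2\mathcal A-2\eta\mathcal B,\qquad \mathcal A=\sum_{i<j}\|f_i^\top f_j\|^2,\qquad \mathcal B=\sum_{i<j}\gamma_i\gamma_j\langle u_i,u_j\rangle .$$

Define

$$K_i=\sum_{j\ne i}f_jf_j^\top,\qquad \bar u=\sum_j\gamma_ju_j,\qquad h_i=\gamma_i(\bar u-\gamma_iu_i),$$

$$\lambda_i=\langle f_i,\ \eta K_if_i-[h_i\ 0]\rangle,\qquad \Gamma_i=\eta K_if_i-[h_i\ 0]-\lambda_i\nabla n(f_i).$$

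These are continuous functions of $(f,\eta)$, including at $\eta=0$. The chain rule gives

$$\dot W_i=-\frac{2\eta}{N_i}\Gamma_iD_i^{1/2}A_i^\top,\qquad \dot\tau=\eta^2\sum_i\lambda_i,\qquad \sum_i\lambda_i=2(\eta\mathcal A-\mathcal B)=\frac{\mathcal L}{\eta}+\eta\mathcal A. \tag{6}$$

The loss is invariant under positive rescaling of each $W_i$, so each $\|W_i\|$ is conserved. Thus $N_i$ stays between positive constants.

Since $m>d$, the nonzero matrices $f_i$ cannot have mutually orthogonal ranges. By compactness, $\mathcal A$ has a positive lower bound on $\{n(f_i)=1\text{ for all }i\}$. The loss is nonincreasing, so $\eta$ is bounded above.

Equation (6) now gives $|\dot\tau|\le C/\tau^2$, so $\tau^3$ grows at most linearly. The trajectory is therefore global, and the rescaled time $s(t)=\int_0^t\eta$ tends to infinity.

### C.2 Constraints on limit points

Define

$$\vartheta(f)=\min_{\Pi}\ \mathbb E\frac{\|\Pi g\|^2}{\|f^\top g\|}\in(0,\infty],$$

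where $\Pi$ ranges over rank-two orthogonal projectors on $\mathbb R^d$. Fatou's lemma and compactness of the set of projectors show that the minimum exists and that $\vartheta$ is lower semicontinuous. In particular, $\vartheta$ has a positive lower bound on $\{n(f)=1\}$.

If $f$ has rank one, then $\vartheta(f)=\infty$. Indeed, the range of each $\Pi$ contains a unit vector orthogonal to the range of $f$. The expectation is then at least a positive multiple of $\mathbb E[g_2^2/|g_1|]=\infty$.

**Lemma C.1 (Growth of nuisance area).** *For no $i$ and $\epsilon>0$ can $\lambda_i>0$ and $\lambda_i\vartheta(f_i)-\eta\operatorname{tr}K_i\ge\epsilon$ hold at all large times.*

*Proof.* Let $e$ be a unit vector of nuisance coordinates. Reflecting the input of encoder $i$ in the direction $A_{i,\perp}e$ is an isometry of the state space that preserves $\mathcal L$. Its fixed set is $\{W_{i,\perp}e=0\}$. Uniqueness makes this set invariant in both time directions. Hence $\ker W_{i,\perp}(t)$ is constant.

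Choose two initially independent columns of $W_{i,\perp}$, and let $Z(t)$ be the matrix they form. It has rank two at every finite time. Thus $T_i=\mathbb E[gg^\top/\|f_i^\top g\|]$ is finite, and (4) and (6) give

$$\frac{dZ}{ds}=\frac{2b_i}{N_i^2}\,(\lambda_iT_i-\eta K_i)Z .$$

Let $\Pi$ project onto the range of $Z$. When $\lambda_i>0$,

$$\frac{d}{ds}\log\det(Z^\top Z)=\frac{4b_i}{N_i^2}\operatorname{tr}\big(\Pi(\lambda_iT_i-\eta K_i)\big)\ge\frac{4b_i}{N_i^2}\big(\lambda_i\vartheta(f_i)-\eta\operatorname{tr}K_i\big).$$

The stated inequalities would make the determinant unbounded, contradicting conservation of $\|W_i\|$. ∎

Let $\mathcal S$ be the set of pairs $(f,\eta)$ with $n(f_i)=1$ and $\eta\ge0$ that satisfy

$$\Gamma_i=0,\qquad \sum_j\lambda_j=0,\qquad \lambda_i\le\frac{\eta\operatorname{tr}K_i}{\vartheta(f_i)}\qquad\text{for all }i, \tag{7}$$

with $1/\infty=0$. This set is closed because $1/\vartheta$ is upper semicontinuous. It is bounded because $\eta=\mathcal B/\mathcal A$ on it. Thus $\mathcal S$ is compact, and it does not depend on the initial state.

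**Lemma C.2 (Location of limit points).** *Every limit point of $(f(t),\eta(t))$ lies in $\mathcal S$.*

*Proof.* If $\tau$ is bounded, the trajectory stays in a compact set and converges to a stationary state. Equation (6) gives the first two conditions in (7). Lower semicontinuity of $\vartheta$ and Lemma C.1 give the third.

Suppose instead that $\tau$ is unbounded.

*Step 1 (limit points are stationary).* The loss tends to zero along a sequence of times tending to infinity, so monotonicity gives $\mathcal L\ge0$ throughout. By (6), $\sum_i\lambda_i\ge0$ and $\eta$ decreases to zero. Writing $W=(W_i)_i$, we have $dW/ds=-\nabla_W(\mathcal L/\eta)$. Hence

$$\frac{d}{ds}\frac{\mathcal L}{\eta}=-\Big\|\frac{dW}{ds}\Big\|^2+\mathcal A\frac{d\eta}{ds}\le-\Big\|\frac{dW}{ds}\Big\|^2 ,$$

so $dW/ds$ is square integrable. It is a continuous function of $(W,\eta)$ on a compact set, and $(W,\eta)$ is Lipschitz in $s$. It is therefore uniformly continuous and tends to zero. Thus every limit point has $\eta=0$, $\Gamma_i=0$, and $\sum_i\lambda_i\ge0$.

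*Step 2 (the multipliers converge).* At such a point, $[h_i\ 0]=-\lambda_i\nabla n(f_i)$. Let $I=\{i:\lambda_i\ne0\}$ and $\kappa=\sqrt{\pi/2}$. For $i\notin I$, we have $\gamma_iu_i=\bar u$. For $i\in I$, equation (4) gives $y_i=0$. Then $\|u_i\|=\kappa$ and $\nabla n(f_i)=[u_i\ 0]/\kappa^2$, so

$$\gamma_i\bar u=(\gamma_i^2-\lambda_i/\kappa^2)\,u_i,\qquad \lambda_i=\kappa^2\gamma_i^2\pm\kappa\gamma_i\|\bar u\| .$$

If $\bar u\ne0$, every $u_i$ with $i\in I$ is parallel to $\bar u$. The definition of $\bar u$ then gives

$$\big(1-(m-|I|)\big)\|\bar u\|=\kappa\sum_{i\in I}\pm\gamma_i .$$

Genericity excludes $|I|=m-1$. So $\|\bar u\|$, and hence each $\lambda_i$, takes only finitely many values on the limit set. That set is connected, so each $\lambda_i(t)$ converges.

*Step 3 (the limits vanish).* A positive limit would contradict Lemma C.1, because $\eta\to0$ and $\vartheta$ is bounded below. The limits are therefore nonpositive. Their sum is nonnegative, so all are zero, and (7) holds. ∎

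### C.3 Exclusion of clean limits

**Lemma C.3 (Nonzero critical points fit exactly).** *Let $\gamma_i>0$, and let $u_1,\dots,u_m\in\mathbb R^d$ be not all zero. Put $R_{ij}=\langle u_i,u_j\rangle-\gamma_i\gamma_j$ for $i\ne j$, and $R_{ii}=0$. If $\sum_jR_{ij}u_j=0$ for every $i$, then $R=0$.*

*Proof.* Let $Q$ be the Gram matrix of the $u_i$. The hypothesis gives $RQ=QR=0$. The matrix $B=Q-R$ has the form $\gamma\gamma^\top+\operatorname{diag}(a)$.

By the Perron–Frobenius theorem, the largest eigenvalue $\beta$ of $B$ is simple and has a positive eigenvector $v$. Normalize it by $\langle\gamma,v\rangle=1$. Then $(\beta-a_i)v_i=\gamma_i$. Hence the diagonal matrix $\Phi=(\beta I-\operatorname{diag}(a))^{-1}$ is positive definite, and $v=\Phi\gamma$.

Both $Q$ and $R$ commute with $B$, so $v$ is an eigenvector of each. Since $RQ=0$, either $Qv=0$ or $Rv=0$. Pairing the $i$th equation with $u_i$ gives, for $\bar u=\sum_j\gamma_ju_j$,

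$$\gamma_i\langle u_i,\bar u\rangle=\sum_{j\ne i}\langle u_i,u_j\rangle^2+\gamma_i^2\|u_i\|^2 .$$

Thus $\langle\sum_iv_iu_i,\bar u\rangle>0$, which rules out $Qv=0$. So $Rv=0$.

Finally, $R^2=-RB$ and $R$ has zero diagonal. Therefore

$$\operatorname{tr}(R^2\Phi)=-v^\top R\gamma-\operatorname{tr}\big(R\operatorname{diag}(a)\Phi\big)=0 .$$

Since $\Phi$ is positive definite, $R=0$. ∎

*Proof of Theorem 1(i).* Suppose $(f,\eta)\in\mathcal S$ is clean, so that $K_iy_i=0$ for all $i$. Pairing $\Gamma_i=0$ with $[0\ y_i]$ gives

$$\lambda_i\langle\nabla n(f_i),[0\ y_i]\rangle=0 .$$

If $\lambda_i>0$, then (4) forces $y_i=0$. The matrix $f_i$ then has rank one, so $\vartheta(f_i)=\infty$, contradicting (7). All multipliers are therefore nonpositive. They sum to zero, so they all vanish.

The signal column of $\Gamma_i=0$ now reads

$$\sum_{j\ne i}\big(\eta\langle u_i,u_j\rangle-\gamma_i\gamma_j\big)u_j=0 .$$

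The $u_i$ are not all zero, since cleanness would then give $\mathcal A=0$. Also $\eta>0$. Otherwise $\gamma_iu_i=\bar u$ for all $i$, so $\bar u=m\bar u$ and every $u_i$ vanishes.

Lemma C.3, applied to the vectors $\sqrt\eta\,u_i$, shows that the state $F_i=\sqrt\eta f_i$ has $\mathcal E=0$. Proposition 2(iii) gives $d\ge m-1$, a contradiction.

The continuous function $\mathcal C$ is therefore positive on the compact set $\mathcal S$. By Lemma C.2, we may take $c=\min_{\mathcal S}\mathcal C$. ∎

### C.4 The remaining widths

*Proof of Theorem 1(ii).* For $d\ge m-1$, Proposition 2(ii) gives the claims about minimizers. For $d=1$, constraint (2) says that the rows $F_i$ have a common Euclidean norm $\rho$. Then

$$\mathcal L\ge\binom m2\rho^4-2\rho^2\sum_{i<j}\gamma_i\gamma_j ,$$

with equality exactly when all $U_i$ equal $\rho$ or all equal $-\rho$. The right side is minimized at a positive $\rho$. So minimizers exist, and they have $Y_i=0$.

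In either case, take a small closed ball about a minimizer on which (5) holds. While a trajectory stays in the ball, its length is at most $\omega(\mathcal L(0)-\mathcal L_*)$. Trajectories starting close enough to the center therefore never leave, and they converge to a critical point in the ball. By (5), this point is a minimizer. It is clean and has a nonzero score, so $\mathcal C(t)\to0$. ∎

## D Near-Minimizers and Ranking

### D.1 Rigidity of the references

**Lemma D.1 (A common signal frame).** *Let $d\ge r$, and suppose there are at least $d-r+3$ references. Consider a sequence of states in which $F_i^\top F_j\to\gamma_0^2J$ for all distinct references $i,j$. Along a subsequence, all $F_i$ converge and their limits have $n(F_i)=\gamma_0\mu_r$. In suitable orthonormal output coordinates, every reference converges to $\gamma_0J$.*

*Proof.* We do not yet know that the sequence is bounded, so we take limits of subspaces. Pass to a subsequence along which, for each reference $i$, the $r$-plane $\{(U_ih/\gamma_0,h):h\in\mathbb R^r\}$ converges in the Grassmannian. We may also assume that one of two alternatives holds:

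- $Y_i\to0$. In this case let $P_i$ be the limiting plane.
- A fixed column of $Y_i$ has norm bounded away from zero, and its direction converges to a unit vector $e_i$. In this case let $P_i$ be the span of the limiting plane and $(e_i,0)$.

Each vector of $P_i$ is a limit of vectors $(F_ix/\gamma_0,x_s)$ with $x$ bounded. For distinct references, the form between two such vectors is $x^\top(F_i^\top F_j/\gamma_0^2-J)x'$, which tends to zero. So the $P_i$ are mutually orthogonal.

By Lemma B.1, one of them, say $P_1$, is isotropic. It contains no nonzero vector $(e,0)$. Hence $Y_1\to0$, and $P_1$ is the graph of a linear isometry. In suitable coordinates, $F_1\to\gamma_0J$.

By (2), $n(F_i)\to\gamma_0\mu_r$ for every modality. All $F_i$ are thus bounded and converge along a further subsequence. The limit of any other reference has first $r$ rows $\gamma_0[I_r\ 0]$. Its other rows vanish, since they would otherwise make $n(F_i)>\gamma_0\mu_r$. ∎

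### D.2 The padding problem

Fix $r<d<r+q$. For $i\in H$ and $Z_i=[Z_{i,s}\ Z_{i,\perp}]\in\mathbb R^{(d-r)\times p_i}$, put

$$F_i(Z_i)=\begin{bmatrix}\gamma_iI_r&0\\ Z_{i,s}&Z_{i,\perp}\end{bmatrix},$$

and define

$$c_*=\min\Big\{\sum_{ij\in E(H)}\|Z_i^\top Z_j\|^2\ :\ n(F_i(Z_i))=\gamma_0\mu_r\text{ for all }i\in H\Big\}. \tag{8}$$

For $Z\ne0$, the function $t\mapsto n(F_i(tZ))$ increases continuously on $[0,\infty)$ from $\gamma_i\mu_r<\gamma_0\mu_r$ to infinity. The feasible set is therefore nonempty and compact, and every feasible $Z_i$ is nonzero.

**Lemma D.2 (Optimal padding interacts through nuisance).** *We have $c_*>0$, and every minimizer of (8) satisfies*

$$\sum_{ij\in E(H)}\|Z_{i,\perp}^\top Z_{j,\perp}\|^2=c_* .$$

*Moreover, $Z_{i,s}=0$ whenever $i$ lies on an edge of positive cost.*

*Proof.* If $c_*=0$, choosing one nonzero column from each $Z_i$ gives vectors in $\mathbb R^{d-r}$ that are orthogonal along edges. This contradicts $d-r<q$.

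Suppose a minimizer has $Z_{i,s}\ne0$. The corresponding output covariance is

$$\begin{bmatrix}\gamma_i^2I_r&\gamma_iZ_{i,s}^\top\\ \gamma_iZ_{i,s}&Z_iZ_i^\top\end{bmatrix}.$$

Changing the sign of the off-diagonal blocks gives a different matrix with the same value of $\varphi$. By strict concavity, their average $\operatorname{diag}(\gamma_i^2I_r,Z_iZ_i^\top)$ has a larger value.

Since $p_i-r\ge d-r$, there is $Z'=[0\ Z'_\perp]$ with $Z'Z'^\top=Z_iZ_i^\top$. The covariance of $F_i(Z')$ is that average, so $tZ'$ is feasible for some $t\in(0,1)$. We have

$$\|Z_i^\top Z_j\|^2=\operatorname{tr}(Z_iZ_i^\top Z_jZ_j^\top),$$

so replacing $Z_i$ by $tZ'$ multiplies every cost incident to $i$ by $t^2$. By minimality, all these costs are zero.

Thus every edge has either zero cost or zero signal padding at both ends. In both cases its cost equals $\|Z_{i,\perp}^\top Z_{j,\perp}\|^2$. ∎

### D.3 Proof of Theorem 3

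Fix $r<d<r+q$. Set the references to $\gamma_0J$ and use a minimizer of (8) on $H$. This state has $\mathcal E=c_*$ for every $\Lambda$, so $\inf\mathcal E\le c_*$.

Take any sequence with $\Lambda\to\infty$ and states satisfying $\mathcal E\le\inf\mathcal E+o(1)$. The residual on every edge containing a reference tends to zero. There are $q+2\ge d-r+3$ references, so Lemma D.1 applies.

Along the resulting subsequence, the edges to the references force each $F_i$, $i\in H$, to converge to a feasible $F_i(Z_i)$. The limiting residual on an edge of $H$ is $Z_i^\top Z_j$, and the squared residuals sum to at most $c_*$. The limit therefore minimizes (8). By Lemma D.2,

$$\sum_{ij\in E(H)}\|Y_i^\top Y_j\|^2\longrightarrow c_*$$

along this subsequence.

If no $\delta$ and $\Lambda_0$ worked with $c=c_*/2$, we could choose a sequence contradicting this conclusion. There are finitely many widths in the interval, so common constants exist. The claim about all other widths is Proposition 2(i)–(ii). ∎

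**Remark D.3 (Unit weights).** Theorem 3 also holds with unit weights and sufficiently many references of a common input dimension. The same comparison state gives $\inf\mathcal E\le c_*$. With $k$ references, choose the $q+2$ whose incident squared residuals have the smallest sums. At a near-minimizer these sums are $O(1/k)$. The proof then applies to the chosen references as $k\to\infty$.

### D.4 Proof of Corollary 5

Let $H$ be the single edge $12$. Then $q=2$, there are four references, and $G$ is complete on six vertices. Take $p_i=r+1$, $\nu_i=1$, $\gamma_0=1$, and $\gamma_1=\gamma_2=\gamma<1$.

Put $M=F_1^\top F_2$. Then $\operatorname{Acc}=\Pr\{x_1^\top M(x_2-x_2')>0\}$. This is continuous at each $M\ne0$, because a tie has probability zero.

Let $\Delta_0=x_1^\top J(x_2-x_2')$. It has mean $r\gamma^2$ and variance $r(2+\gamma^4)\le3r$. When $M$ is a positive multiple of $J$, Chebyshev's inequality gives

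$$\operatorname{Acc}\ge1-\frac{3}{r\gamma^4}. \tag{9}$$

We now identify the subsequential limits of $M$ as $\Lambda\to\infty$ and the loss gap tends to zero.

*Width $d\ge r+2$.* Here $\inf\mathcal E=0$. A loss gap of at most $\delta$ gives $\|M-\gamma^2J\|^2\le\delta$, uniformly in $d$.

*Width $d=r$.* The state with every $F_i=J$ has

$$\mathcal E=8\Lambda r(1-\gamma)^2+r(1-\gamma^2)^2 .$$

Edges between references have weight $\Lambda^2$, so their residuals tend to zero at near-minimizers. Apply Lemma D.1 and divide the loss bound by $\Lambda$. The limits satisfy

$$\sum_{i=1}^2\|F_i-\gamma J\|^2\le2r(1-\gamma)^2,\qquad n(F_i)=\mu_r .$$

Averaging $F_iF_i^\top$ over orthogonal conjugations and using concavity gives $n(F_i)\le\mu_r\|F_i\|/\sqrt r$. Hence $\|F_i\|\ge\sqrt r$. The triangle inequality gives $\|F_i-\gamma J\|\ge(1-\gamma)\sqrt r$, with equality only at $F_i=J$. So $M\to J$, and (9) applies to the limit.

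*Width $d=r+1$.* By Section D.3, every limit minimizes (8). Its single edge has positive cost, so Lemma D.2 gives $Z_i=[0\ \ \pm y]$. The norm constraint determines the same $y>0$ for both modalities. The triangle inequality and $\|g\|\ge\|g\|_1/\sqrt r$ for $g\in\mathbb R^r$ give

$$\mu_r\le\gamma\mu_r+y\sqrt{2/\pi},\qquad \mu_r\ge\sqrt{2r/\pi}.$$

Therefore $y^2\ge(1-\gamma)^2r$.

The limiting score difference is $\gamma^2\Delta_0+y^2\Delta_1$, where $\Delta_1$ has the law of $g_1(g_2-g_3)$ for independent standard Gaussians. Since $\mathbb E|\Delta_0|\le2r$, Markov's inequality gives

$$\operatorname{Acc}\le\Pr\{\Delta_1>-\gamma\}+\Pr\{\gamma|\Delta_0|\ge y^2\}\le\Pr\{\Delta_1>-\gamma\}+\frac{2\gamma}{(1-\gamma)^2}. \tag{10}$$

The law of $\Delta_1$ is symmetric, has no atoms, and does not depend on $r$. The right side of (10) thus tends to $1/2$ as $\gamma\to0$.

First choose $\gamma$ so that the right side of (10) is below $\tfrac12+\epsilon$. Then choose $r$ so that the right side of (9) exceeds $1-\epsilon$. By continuity of $\operatorname{Acc}$, the required bounds hold for all sufficiently large $\Lambda$ and sufficiently small $\delta$. ∎
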